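\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newenvironment{pf}{\noindent{\bf Proof.}}{\hfill$\triangle$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ph}{\varphi}
\newcommand{\lm}{\lambda}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ox}{\bar x}
\newcommand{\ov}{\bar v}
\newcommand{\oA}{\bar A}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cl}{cl}

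\begin{document}
\begin{center}
{\bf SECOND-ORDER SUBDIFFERENTIALS OF PIECEWISE LINEAR FUNCTIONS\\
VIA SECTIONS OF SUBDIFFERENTIAL GRAPHS}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} This paper gives a short proof of the formulas of
Mordukhovich and Sarabi for the second-order subdifferential of an arbitrary convex
piecewise linear function with extended real values. The subdifferential graph of such a
function is a finite union of products of closed sets, and so its prenormal cone at any
point is determined by the two sections of the graph through that point. Both sections
are explicit convex polyhedra. From this fact and the Farkas lemma we derive the general
representation of the second-order subdifferential, its domain, the upper estimate of its
values, and the precise formula and sum rule under affine independence. The argument also
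shows exactly when the upper estimate holds as an equality.\par}

\section{Introduction}

The {\em second-order subdifferential}, introduced by Mordukhovich \cite{m92}, is one of
the main tools of variational analysis for the study of stability in optimization and
equilibrium problems. To apply it, one has to find the limiting normal cone to the graph of
a subdifferential mapping. This graph is typically nonconvex even for {\em convex
piecewise linear} (CPWL) functions, i.e., for proper functions with convex polyhedral
epigraphs.

For indicator functions of convex polyhedra, Dontchev and Rockafellar \cite{dr} described
this normal cone by pairs of faces of the critical cone, using the reduction lemma of
Robinson \cite{r84}. Descriptions by active indices were given in \cite{hmn,hr,yy}, and
maximum functions were treated in \cite{eh}. The general CPWL case was settled by
Mordukhovich and Sarabi \cite{ms}. Their main result is a representation of the
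second-order subdifferential via the initial data \cite[Theorem~5.1]{ms}, which they
complete by a formula for its domain, an upper estimate of its values, and a precise
formula and a sum rule under affine independence \cite[Theorems~5.2, 5.5, and 5.8]{ms}.

The closest simplification known to us is due to Hang, Jung, and Sarabi \cite{hjs}. They
shorten the proof of the key first-order result \cite[Theorem~3.4]{ms} and deduce from it
a reduction lemma for CPWL functions. They then obtain a polarity relation for the critical
cones of conjugate functions and describe the nearby critical cones as differences of
faces; see \cite[Lemma~2.1, Theorem~3.1, Corollary~3.2, and Proposition~3.3]{hjs}. This
extends the approach of \cite{dr} to CPWL functions. To reach the formulas of \cite{ms} in
this way, one must still translate faces into index sets.

The {\em main contribution} of the present paper is a direct proof of all four theorems of
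\cite{ms} named above, with no additional assumptions. It needs no reduction lemma, tangent
cones, conjugate functions, or theory of faces. Their place is taken by one elementary
observation (Lemma~\ref{rect}): near any of its points, a finite union of products of
closed sets is contained in the {\em product of its two sections} through that point. Since
the set also contains these sections, its prenormal cone can be read off at once. As a
by-product we obtain a necessary and sufficient condition for equality in the upper
estimate, which we have not seen elsewhere.

Several ingredients come from earlier work. Splitting the graph of a polyhedral normal cone
mapping into products is classical and underlies Robinson's normal manifold \cite{r92}.
Drusvyatskiy and Lewis \cite[Examples~2.10, 4.3, and 4.4]{dl} localize a piecewise
polyhedral graph by discarding the pieces that miss the reference point, and they use the
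complementary slackness argument of Proposition~\ref{sect}(ii). Computing limiting normals
from finitely many cells with constant prenormal cones is the method of Adam,
\v{C}ervinka, and Pi\v{s}t\v{e}k \cite{acp}. The steps retained from \cite{ms} are
indicated where they occur.

Section~2 lists the definitions and the textbook facts that we use. Section~3 describes
the subdifferential graph and its sections, and Section~4 computes its prenormal cone. The
main results are proved in Section~5, and Section~6 applies the equality criterion to the
$\infty$-norm. We write $\co$, $\cone$, $\spn$, and $\cl$ for the convex hull, convex conic
hull, linear hull, and closure, with $\cone\emptyset=\spn\emptyset=\{0\}$.

\section{Constructions of Generalized Differentiation}

Let $\bar z\in G\subset\R^p$. The {\em prenormal} (regular normal) {\em cone} and the
(limiting) {\em normal cone} to $G$ at $\bar z$ are
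\begin{align*}
\widehat N(\bar z;G)&:=\big\{\xi\;\big|\;\la\xi,z-\bar z\ra\le o(\|z-\bar z\|)
\text{ for }z\in G\big\},\\
N(\bar z;G)&:=\big\{\xi\;\big|\;\exists\,z_\nu\to\bar z,\ \xi_\nu\to\xi\text{ with }
z_\nu\in G,\ \xi_\nu\in\widehat N(z_\nu;G)\big\}.
\end{align*}
Let $\ph\colon\R^n\to(-\infty,\infty]$ be proper and convex, and let $\partial\ph$ be its
subdifferential. Thus $v\in\partial\ph(x)$ means that $x$ minimizes
$\ph-\la v,\cdot\ra$ or, equivalently, that $(v,-1)$ is normal to the epigraph of $\ph$ at
$(x,\ph(x))$. The {\em second-order subdifferential} of $\ph$ at
$(\ox,\ov)\in\gph\partial\ph$ is the mapping
\begin{equation}\label{sos}
\partial^2\ph(\ox,\ov)(u):=\big\{w\in\R^n\;\big|\;
(w,-u)\in N\big((\ox,\ov);\gph\partial\ph\big)\big\},\quad u\in\R^n,
\end{equation}
and its domain consists of those $u$ for which this set is nonempty.

The proofs rely on three standard facts \cite[Theorems~3.52, 6.9, and 6.46]{rw}. First,
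finitely generated convex cones are closed. Second, for convex $G$ both cones above equal
$\{\xi\,|\,\la\xi,z-\bar z\ra\le0\text{ for all }z\in G\}$. The third is the {\em Farkas
lemma} in the following form: if $G$ is defined by finitely many inequalities
$\la c_k,z\ra\le\gamma_k$, then
\begin{equation}\label{farkas}
N(\bar z;G)=\cone\big\{c_k\;\big|\;\la c_k,\bar z\ra=\gamma_k\big\}.
\end{equation}

\section{First-Order Structure of Piecewise Linear Functions}

As in \cite{ms}, an arbitrary CPWL function is given in the form $\ph=\ph_1+\ph_2$, where
\begin{equation}\label{data}
\ph_1(x):=\max_{i\in T_1}\big\{\la a_i,x\ra-\alpha_i\big\},\qquad
\Omega:=\big\{x\in\R^n\;\big|\;\la d_t,x\ra\le\beta_t\text{ for }t\in T_2\big\}\ne\emptyset,
\end{equation}
and $\ph_2$ equals $0$ on $\Omega$ and $\infty$ elsewhere; see \cite[Theorem~2.49]{rw}.
The sets $T_1\ne\emptyset$ and $T_2$ are finite, and we take them to be disjoint. An
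{\em index set} is a subset $P$ of $T:=T_1\cup T_2$ that meets $T_1$. We put
$P_1:=P\cap T_1$ and $P_2:=P\cap T_2$, so that $P$ stands for the pair $(P_1,P_2)$ of
\cite{ms}. Define the continuous {\em slack functions}
\[
s_i(x):=\ph_1(x)-\la a_i,x\ra+\alpha_i\quad(i\in T_1),\qquad
s_t(x):=\beta_t-\la d_t,x\ra\quad(t\in T_2).
\]
They are nonnegative at every $x\in\Omega$, and $A(x):=\{k\in T\,|\,s_k(x)=0\}$ is the
{\em active index set} at such a point; in the notation of \cite{ms} it is
$K(x)\cup I(x)$. For each index set $P$ let
\begin{gather*}
X_P:=\{x\in\Omega\;|\;A(x)\supset P\},\qquad H_P:=\{x\in\Omega\;|\;A(x)=P\},\\
S_P:=\co\{a_i\;|\;i\in P_1\}+\cone\{d_t\;|\;t\in P_2\}.
\end{gather*}
Finally, let $S_P^+$ be the set of vectors that admit a representation
\begin{equation}\label{rep}
v=\sum_{i\in P_1}\lm_ia_i+\sum_{t\in P_2}\lm_td_t,\qquad\sum_{i\in P_1}\lm_i=1,
\end{equation}
with $\lm_k>0$ for all $k\in P$. Allowing $\lm_k\ge0$ here gives $S_P$.

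The set $X_P$ is the convex polyhedron defined by
\begin{equation}\label{sys}
\begin{gathered}
\la a_i-a_j,x\ra\le\alpha_i-\alpha_j\quad(i\in T_1,\ j\in P_1),\\
\la d_t,x\ra\le\beta_t\quad(t\in T_2),\qquad\la-d_t,x\ra\le-\beta_t\quad(t\in P_2).
\end{gathered}
\end{equation}
On $X_P$ we have $\ph_1(x)=\la a_j,x\ra-\alpha_j$ for each $j\in P_1$. Hence all the slacks
are affine on $X_P$, and an inequality in \eqref{sys} is active at $x\in X_P$ exactly when
its index $i$ or $t$ belongs to $A(x)$. Moreover,
\begin{equation}\label{clos}
\cl H_P=X_P\ \text{ if }\ H_P\ne\emptyset,\qquad\text{and}\qquad\cl S_P^+=S_P.
\end{equation}
Indeed, if $x\in X_P$ and $\hat x\in H_P$, then $(1-\tau)x+\tau\hat x\in H_P$ for
$0<\tau\le1$, because the slacks are affine and nonnegative on $X_P$. The set $S_P$ is
closed as the sum of a compact set and a closed cone, and nonnegative multipliers in
\eqref{rep} are limits of positive ones.

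\begin{Proposition}{\bf(the subdifferential graph and its sections).}\label{sect}

{\bf(i)} We have $\partial\ph(x)=S_{A(x)}$ for all $x\in\Omega$. Consequently,
$\gph\partial\ph$ is the union of the products $X_R\times S_R$ over all index sets $R$.

{\bf(ii)} If $v\in S_P^+$ and $X_P\ne\emptyset$, then $(\partial\ph)^{-1}(v)=X_P$.
\end{Proposition}
\begin{pf} The epigraph of $\ph$ consists of the pairs $(x,r)$ with
$\la a_i,x\ra-r\le\alpha_i$ for $i\in T_1$ and $\la d_t,x\ra\le\beta_t$ for $t\in T_2$. By
\eqref{farkas}, its normal cone at $(x,\ph(x))$ is generated by the vectors $(a_i,-1)$ and
$(d_t,0)$ with indices in $A(x)$. This cone contains $(v,-1)$ exactly when $v\in S_{A(x)}$.
The description of the graph follows because $S_R\subset S_{A(x)}$ whenever
$R\subset A(x)$.

To prove (ii), take positive multipliers in \eqref{rep}. On $\Omega$ the function
$\ph-\la v,\cdot\ra$ differs by a constant from $\sum_{k\in P}\lm_ks_k$. This sum is
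nonnegative on $\Omega$ and vanishes there precisely on the nonempty set $X_P$. Thus $X_P$
is the set of minimizers of $\ph-\la v,\cdot\ra$.
\end{pf}

\section{Prenormals to Subdifferential Graphs via Sections}

We begin with the observation on which the paper rests.

\begin{Lemma}{\bf(prenormals to finite unions of products).}\label{rect}
Let $G\subset\R^n\times\R^n$ be a finite union of products of closed subsets of $\R^n$, and
let $(x,v)\in G$. Suppose that the sections $X:=\{x'\,|\,(x',v)\in G\}$ and
$S:=\{v'\,|\,(x,v')\in G\}$ are convex. Then
\[
\widehat N\big((x,v);G\big)=N(x;X)\times N(v;S).
\]
\end{Lemma}
\begin{pf} The inclusion ``$\subset$'' holds because $G$ contains $X\times\{v\}$ and
$\{x\}\times S$. For the converse, let $X'\times S'$ be one of the given products. If it
misses $(x,v)$, then it misses a neighborhood of this point. If it contains $(x,v)$, then
$X'\times\{v\}$ and $\{x\}\times S'$ lie in $G$, and so $X'\times S'\subset X\times S$.
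Hence all $(x',v')\in G$ near $(x,v)$ belong to $X\times S$. They therefore satisfy
$\la w,x'-x\ra+\la u,v'-v\ra\le0$ for any $w\in N(x;X)$ and $u\in N(v;S)$.
\end{pf}

For index sets $P\subset Q$ put
$L_P:=\spn\{a_i-a_j\,|\,i,j\in P_1\}+\spn\{d_t\,|\,t\in P_2\}$ and define the closed cones
\begin{align*}
\cF_{P,Q}&:=L_P+\cone\{a_i-a_j\;|\;i\in Q_1\setminus P_1,\ j\in P_1\}
+\cone\{d_t\;|\;t\in Q_2\setminus P_2\},\\
\cG_{P,Q}&:=\big\{u\in L_P^\perp\;\big|\;\la a_i-a_j,u\ra\le0\
(i\in Q_1\setminus P_1,\ j\in P_1),\ \ \la d_t,u\ra\le0\ (t\in Q_2\setminus P_2)\big\}.
\end{align*}
These are the cones $\cF_{\{P_1,Q_1\},\{P_2,Q_2\}}$ and $\cG_{\{P_1,Q_1\},\{P_2,Q_2\}}$ of
\cite{ms}. A shift of the generators lets us treat the two kinds of indices together.

\begin{Lemma}{\bf(shifted generators).}\label{shift}
Let $P\subset Q$ be index sets, and let $v\in S_P$. Put $b_i:=a_i-v$ for $i\in T_1$ and
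$b_t:=d_t$ for $t\in T_2$. Then
\begin{align}
\cF_{P,Q}&=\spn\{b_k\;|\;k\in P\}+\cone\{b_k\;|\;k\in Q\},\label{Fb}\\
\cG_{P,Q}&=\{u\;|\;\la b_k,u\ra=0\text{ for }k\in P,\ \
\la b_k,u\ra\le0\text{ for }k\in Q\}.\label{Gb}
\end{align}
If $v\in S_P^+$, then the equations in \eqref{Gb} follow from the inequalities.
\end{Lemma}
\begin{pf} Write $v$ as in \eqref{rep} with $\lm_k\ge0$. For $j\in P_1$ we have
$b_j=\sum_{i\in P_1}\lm_i(a_j-a_i)-\sum_{t\in P_2}\lm_td_t\in L_P$. Since
$a_i-a_j=b_i-b_j$, it follows that $L_P=\spn\{b_k\,|\,k\in P\}$ and that $a_i-a_j$ equals
$b_i$ modulo $L_P$ for all $i\in T_1$ and $j\in P_1$. This gives \eqref{Fb} and \eqref{Gb}.
The last assertion follows from $\sum_{k\in P}\lm_kb_k=0$, where now all $\lm_k$ can be
taken positive.
\end{pf}

The two lemmas yield the prenormal formula of \cite[Theorem~4.3]{ms}.

\begin{Theorem}{\bf(prenormals via the initial data).}\label{pre}
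Let $P\subset Q$ be index sets. Then every $(x,v)\in H_Q\times S_P^+$ belongs to
$\gph\partial\ph$, and
\[
\widehat N\big((x,v);\gph\partial\ph\big)=\cF_{P,Q}\times\cG_{P,Q}.
\]
\end{Theorem}
\begin{pf} Since $A(x)=Q\supset P$, Proposition~\ref{sect} shows that
$v\in S_Q=\partial\ph(x)$ and $(\partial\ph)^{-1}(v)=X_P$. It also shows that
Lemma~\ref{rect} applies, so the prenormal cone equals $N(x;X_P)\times N(v;S_Q)$.

By \eqref{farkas} and \eqref{sys}, the first factor is generated by $a_i-a_j$
($i\in Q_1$, $j\in P_1$), $d_t$ ($t\in Q_2$), and $-d_t$ ($t\in P_2$). Thus it is
$\cF_{P,Q}$. With $b_k$ as in Lemma~\ref{shift}, the set $S_Q-v$ contains the vectors
$b_k$, $k\in Q$, and lies in the cone that they generate. Hence the second factor is
$\{u\,|\,\la b_k,u\ra\le0\text{ for }k\in Q\}$, which is $\cG_{P,Q}$ by that lemma.
\end{pf}

\section{Calculating the Second-Order Subdifferential}

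Fix $(\ox,\ov)\in\gph\partial\ph$, write $\oA:=A(\ox)$, and consider the following family
of pairs of index sets:
\[
\cA:=\big\{(P,Q)\;\big|\;P\subset Q\subset\oA,\ \ \ov\in S_P,\ \ H_Q\ne\emptyset\big\}.
\]
Its members correspond to the quadruples $(P_1,Q_1,P_2,Q_2)$ in \cite[Theorem~5.1]{ms},
which we can now prove.

\begin{Theorem}{\bf(second-order subdifferential of a general CPWL function).}\label{main}
We have
\begin{equation}\label{normal}
N\big((\ox,\ov);\gph\partial\ph\big)=\bigcup_{(P,Q)\in\cA}\cF_{P,Q}\times\cG_{P,Q}.
\end{equation}
Thus, for every $u\in\R^n$, the set $\partial^2\ph(\ox,\ov)(u)$ is the union of the cones
$\cF_{P,Q}$ over all $(P,Q)\in\cA$ with $-u\in\cG_{P,Q}$.
\end{Theorem}
\begin{pf} Call the nonempty sets $H_Q\times S_P^+$ with $P\subset Q$ {\em cells}. They
cover $\gph\partial\ph$: given $v\in\partial\ph(x)$, take $Q=A(x)$ and let $P$ index the
positive multipliers in a representation of $v\in S_Q$. By Theorem~\ref{pre}, each cell
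lies in the graph, and on it the prenormal cone is the fixed closed set
$\cF_{P,Q}\times\cG_{P,Q}$. As there are finitely many cells, every sequence in the graph
has a subsequence in a single cell. The normal cone is therefore the union of these sets
over the cells whose closures contain $(\ox,\ov)$. By \eqref{clos} the closure of a cell is
$X_Q\times S_P$, which contains $(\ox,\ov)$ exactly when $Q\subset\oA$ and $\ov\in S_P$.
This proves \eqref{normal}, and the last assertion follows from \eqref{sos}.
\end{pf}

We turn to the formulas that involve only the indices at the reference point. Take any
representation of $\ov\in S_{\oA}$ with multipliers $\bar\lm_k\ge0$, and put
\[
J:=\{k\in\oA\;|\;\bar\lm_k>0\},\qquad\ov_1:=\sum_{i\in J_1}\bar\lm_ia_i,\qquad
\ov_2:=\sum_{t\in J_2}\bar\lm_td_t,
\]
so that $\ov=\ov_1+\ov_2\in S_J^+$. From now on the vectors $b_k$ are those of
Lemma~\ref{shift} for $v=\ov$. For $y\in\R^n$ let
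\[
I_0(y):=\{k\in\oA\;|\;\la b_k,y\ra=0\},\qquad
I_\ge(y):=\{k\in\oA\;|\;\la b_k,y\ra\ge0\}.
\]
By Lemma~\ref{shift}, the {\em critical cone} $\cC:=\cG_{J,\oA}$ satisfies
\begin{equation}\label{crit}
\cC=\{y\;|\;\la b_k,y\ra\le0\text{ for }k\in\oA\},\qquad
J\subset I_0(y)\ \text{ for all }y\in\cC.
\end{equation}

\begin{Lemma}{\bf(active sets via critical directions).}\label{adm}
If $(P,Q)\in\cA$, then $Q=I_0(y)$ for some $y\in\cC$. Conversely, if $Q=I_0(y)$ with
$y\in\cC$, then $(Q,Q)\in\cA$.
\end{Lemma}
\begin{pf} For any $x=\ox+y$, put $\rho:=\ph_1(x)-\ph_1(\ox)-\la\ov,y\ra$. The definition
of the slacks gives
\begin{equation}\label{slack}
s_i(x)=\rho-\la b_i,y\ra\quad(i\in\oA_1),\qquad s_t(x)=-\la b_t,y\ra\quad(t\in\oA_2).
\end{equation}
Let $(P,Q)\in\cA$ and pick $x\in H_Q$. Since $\ov\in S_Q=\partial\ph(x)$, both $x$ and
$\ox$ minimize $\ph-\la\ov,\cdot\ra$, and so $\rho=0$. Now \eqref{slack} shows that
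$y=x-\ox\in\cC$ and $I_0(y)=Q$.

Conversely, let $y\in\cC$. Multiplying $y$ by a small positive number, we may assume that
$s_k(x)>0$ for all $k\notin\oA$, where $x=\ox+y$. Then $x\in\Omega$ by \eqref{slack}, and
the maximum defining $\ph_1(x)$ is attained in $\oA_1$. Hence
$\rho=\max_{i\in\oA_1}\la b_i,y\ra$, which is $0$ by \eqref{crit}. Thus \eqref{slack} gives
$A(x)=I_0(y)=Q$, while $\ov\in S_J\subset S_Q$ by \eqref{crit}.
\end{pf}

The domain formula of \cite[Theorem~5.2]{ms} is stated via the sets
\begin{align*}
\Gamma(J_1)&:=\{i\in\oA_1\;|\;\la a_i-a_j,y\ra=0\text{ for all }j\in J_1,\ y\in\cC\},\\
\Gamma(J_2)&:=\{t\in\oA_2\;|\;\la d_t,y\ra=0\text{ for all }y\in\cC\}.
\end{align*}
Observe that
\begin{equation}\label{ab}
\la a_i-a_j,y\ra=\la b_i,y\ra\quad\text{whenever }i\in T_1,\ j\in J_1,\text{ and }
J\subset I_0(y).
\end{equation}
Together with \eqref{crit}, this shows that
$\Gamma:=\Gamma(J_1)\cup\Gamma(J_2)=\bigcap_{y\in\cC}I_0(y)\supset J$.

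\begin{Theorem}{\bf(domain of the second-order subdifferential).}\label{domain}
We have
\[
\dom\partial^2\ph(\ox,\ov)=\big\{u\;\big|\;\la a_i-a_j,u\ra=0\text{ for }i,j\in\Gamma(J_1),
\ \ \la d_t,u\ra=0\text{ for }t\in\Gamma(J_2)\big\}.
\]
\end{Theorem}
\begin{pf} The right-hand side is the subspace $\cG_{\Gamma,\Gamma}$, which equals
$\{u\,|\,\Gamma\subset I_0(u)\}$ by \eqref{Gb}. As in \cite{ms}, choose for each
$k\in\oA\setminus\Gamma$ a vector $y_k\in\cC$ with $\la b_k,y_k\ra<0$, and let $y$ be the
sum of these vectors ($y=0$ if there are none). Then $y\in\cC$ and $I_0(y)=\Gamma$, so
$(\Gamma,\Gamma)\in\cA$ by Lemma~\ref{adm}. Theorem~\ref{main} now gives ``$\supset$''.

If $u$ is in the domain, then $-u\in\cG_{P,Q}$ for some $(P,Q)\in\cA$, and $Q=I_0(y)$ for
some $y\in\cC$. We have $\la b_k,-u\ra\le0$ for $k\in Q$ and $\la b_k,y\ra<0$ for
$k\in\oA\setminus Q$. Hence $y-\varepsilon u\in\cC$ for small $\varepsilon>0$. Each $b_k$
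with $k\in\Gamma$ is thus orthogonal to both $y$ and $y-\varepsilon u$, and therefore to
$u$.
\end{pf}

For $u\in\dom\partial^2\ph(\ox,\ov)$, the values are estimated in \cite{ms} by means of the
sets
\begin{align*}
I_{0,1}(u)&:=\{i\in\oA_1\;|\;\la a_i-a_j,u\ra=0\text{ for }j\in J_1\},&
I_{0,2}(u)&:=\{t\in\oA_2\;|\;\la d_t,u\ra=0\},\\
I_{>,1}(u)&:=\{i\in\oA_1\;|\;\la a_i-a_j,u\ra>0\text{ for }j\in J_1\},&
I_{>,2}(u)&:=\{t\in\oA_2\;|\;\la d_t,u\ra>0\}.
\end{align*}
Since $J\subset\Gamma\subset I_0(u)$, it follows from \eqref{ab} that
$I_0(u)=I_{0,1}(u)\cup I_{0,2}(u)$ and that $I_\ge(u)$ is the union of all four sets. The
inclusion in the next theorem is \cite[Theorem~5.5]{ms}, and we obtain it by the same
enlargement of index sets. The equality criterion is an addition.

\begin{Theorem}{\bf(upper estimate of the values and its exactness).}\label{upper}
For every $u\in\dom\partial^2\ph(\ox,\ov)$ we have
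\begin{equation}\label{est}
\begin{aligned}
\partial^2\ph(\ox,\ov)(u)\subset{}&\spn\{a_i-a_j\,|\,i,j\in I_{0,1}(u)\}
+\cone\{a_i-a_j\,|\,i\in I_{>,1}(u),\,j\in I_{0,1}(u)\}\\
&+\spn\{d_t\,|\,t\in I_{0,2}(u)\}+\cone\{d_t\,|\,t\in I_{>,2}(u)\}.
\end{aligned}
\end{equation}
Equality holds in \eqref{est} if and only if $H_{I_\ge(u)}\ne\emptyset$.
\end{Theorem}
\begin{pf} The right-hand side of \eqref{est} is $\cF_{I_0(u),I_\ge(u)}$, while
Theorem~\ref{main} and \eqref{Gb} give
\begin{equation}\label{val}
\partial^2\ph(\ox,\ov)(u)=\bigcup\big\{\cF_{P,Q}\;\big|\;(P,Q)\in\cA,\ \
P\subset I_0(u),\ \ Q\subset I_\ge(u)\big\}.
\end{equation}
Since $\ov\in S_J\subset S_{I_0(u)}$, formula \eqref{Fb} applies to all these cones and
yields \eqref{est}. If $H_{I_\ge(u)}\ne\emptyset$, then the pair $(I_0(u),I_\ge(u))$ itself
occurs in \eqref{val}, and equality holds.

Conversely, suppose that equality holds. Then $w:=\sum_{k\in I_\ge(u)}b_k$ belongs to one
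of the cones $\cF_{P,Q}$ in \eqref{val}. Write $Q=I_0(y)$ with $y\in\cC$. By \eqref{Fb} we
have $\la w,y\ra=0$. All the terms $\la b_k,y\ra$ of this sum are nonpositive, so they all
vanish. Hence $I_\ge(u)\subset Q$, which means that $I_\ge(u)=Q$ and
$H_{I_\ge(u)}\ne\emptyset$.
\end{pf}

It remains to derive \cite[Theorem~5.8]{ms}, which uses the following condition from that
paper.

\begin{Definition}{\bf(affine independence).}
The {\sc affine independence qualification condition} {\rm(AIQC)} at $\ox$ means linear
independence of the family formed by $(a_i,1)$, $i\in\oA_1$, and $(d_t,0)$, $t\in\oA_2$.
\end{Definition}

\begin{Theorem}{\bf(precise formula and sum rule under AIQC).}\label{exact}
Let AIQC hold at $\ox$. Then $\Gamma=J$, and \eqref{est} is an equality for every
$u\in\dom\partial^2\ph(\ox,\ov)$. Moreover,
\begin{equation}\label{sum}
\partial^2\ph(\ox,\ov)(u)=\partial^2\ph_1(\ox,\ov_1)(u)+\partial^2\ph_2(\ox,\ov_2)(u)
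\quad\text{for all }u\in\R^n.
\end{equation}
\end{Theorem}
\begin{pf} Let $J\subset Q\subset\oA$. Put $c_k:=0$ for $k\in Q$ and $c_k:=-1$ for
$k\in\oA\setminus Q$. As in \cite{ms}, AIQC provides a solution $(y,r)\in\R^n\times\R$ of
the system
\[
\la a_i,y\ra+r=c_i\quad(i\in\oA_1),\qquad\la d_t,y\ra=c_t\quad(t\in\oA_2).
\]
Adding the equations indexed by $J$ with the weights $\bar\lm_k$ gives $r=-\la\ov,y\ra$.
Thus $\la b_k,y\ra=c_k$ for all $k\in\oA$, so $y\in\cC$ and $I_0(y)=Q$. The choice $Q=J$
shows that $\Gamma=J$. The choice $Q=I_\ge(u)$ gives equality in \eqref{est} by
Lemma~\ref{adm} and Theorem~\ref{upper}.

Both $\ph_1$ and $\ph_2$ are CPWL functions: $\ph_1$ has no constraints, and $\ph_2$ has
the single affine piece $0$. Both inherit AIQC at $\ox$, so the above applies to them at
$(\ox,\ov_1)$ and $(\ox,\ov_2)$, respectively. By Theorem~\ref{domain}, their second-order
subdifferentials have the domains
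\[
\{u\;|\;\la a_i-a_j,u\ra=0\text{ for }i,j\in J_1\}\quad\text{and}\quad
\{u\;|\;\la d_t,u\ra=0\text{ for }t\in J_2\},
\]
whose intersection is $\dom\partial^2\ph(\ox,\ov)$. On this intersection their values are
the first and the second line of the right-hand side of \eqref{est}, which proves
\eqref{sum} there. Outside it both sides of \eqref{sum} are empty.
\end{pf}

\section{A Particular Case}

Let $\ph(x)=\|x\|_\infty$ and $\ox=0$. Here $T_2=\emptyset$, and we index the affine pieces
by their gradients $\pm e_1,\ldots,\pm e_n$. All of them are active at $\ox$, so AIQC fails
for $n\ge2$. For $\|\ov\|_1=1$, equality in \eqref{est} is verified in the proof of
\cite[Theorem~6.2]{ms} when $u=0$ and in case (a) below. Theorem~\ref{upper} gives the
complete list of cases.

\begin{Corollary}{\bf(exactness of the estimate for the $\infty$-norm).}
Let $\ph=\|\cdot\|_\infty$, $\ov\in\partial\ph(0)$, $u\in\dom\partial^2\ph(0,\ov)$, and
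$\gamma:=\la\ov,u\ra$. Then equality holds in \eqref{est} if and only if either
{\rm(a)} $-|u_i|<\gamma$ for all $i$, or {\rm(b)} $-|u_i|\ge\gamma$ for all $i$.
\end{Corollary}
\begin{pf} We have $A(0)=T$, while $A(x)$ contains no pair $\pm e_i$ if $x\ne0$. Every
nonempty subset of $T$ without such a pair is the active set at the sum of its members.
Hence $H_Q\ne\emptyset$ exactly when the index set $Q$ contains none or all of the $n$
pairs. Finally, $I_\ge(u)$ contains the pair $\pm e_i$ if and only if $-|u_i|\ge\gamma$.
\end{pf}

For example, let $n=2$ and $\ov=e_1$. Then $\cC=\{y\,|\,y_1\ge|y_2|\}$ and
$\Gamma=\{e_1\}$, so the domain is $\R^2$. For $u=(-1,2)$ neither (a) nor (b) holds. Formula
\eqref{val} gives $\partial^2\ph(0,e_1)(u)=\cone\{e_2-e_1\}$, whereas the right-hand side
of \eqref{est} is the larger cone generated by $e_2-e_1$ and $-e_1$.

\begin{thebibliography}{99}\small

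\bibitem{acp} L. Adam, M. \v{C}ervinka and M. Pi\v{s}t\v{e}k, Normally admissible
stratifications and calculation of normal cones to a finite union of polyhedral sets,
{\em Set-Valued Var. Anal.} {\bf 24} (2016), 207--229.

\bibitem{dr} A. L. Dontchev and R. T. Rockafellar, Characterizations of strong regularity
for variational inequalities over polyhedral convex sets, {\em SIAM J. Optim.} {\bf 6}
(1996), 1087--1105.

\bibitem{dl} D. Drusvyatskiy and A. S. Lewis, Optimality, identifiability, and sensitivity,
{\em Math. Program.} {\bf 147} (2014), 467--498. Numbering as in arXiv:1207.6628.

\bibitem{eh} K. Emich and R. Henrion, A simple formula for the second-order subdifferential
of maximum functions, {\em Vietnam J. Math.} {\bf 42} (2014), 467--478.

\bibitem{hjs} N. T. V. Hang, W. Jung and M. E. Sarabi, Role of subgradients in variational
analysis of polyhedral functions, arXiv:2207.07470 (2022).

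\bibitem{hmn} R. Henrion, B. S. Mordukhovich and N. M. Nam, Second-order analysis of
polyhedral systems in finite and infinite dimensions with applications to robust stability
of variational inequalities, {\em SIAM J. Optim.} {\bf 20} (2010), 2199--2227.

\bibitem{hr} R. Henrion and W. R\"omisch, On $M$-stationary points for a stochastic
equilibrium problem under equilibrium constraints in electricity spot market modeling,
{\em Appl. Math.} {\bf 52} (2007), 473--494.

\bibitem{m92} B. S. Mordukhovich, Sensitivity analysis in nonsmooth optimization, in
{\em Theoretical Aspects of Industrial Design} (D. A. Field and V. Komkov, eds.), SIAM,
Philadelphia, 1992, 32--46.

\bibitem{ms} B. S. Mordukhovich and M. E. Sarabi, Generalized differentiation of piecewise
linear functions in second-order variational analysis, {\em Nonlinear Anal.} {\bf 132}
(2016), 240--273. Numbering as in arXiv:1507.05347.

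\bibitem{r84} S. M. Robinson, Local structure of feasible sets in nonlinear programming,
Part II: Nondegeneracy, {\em Math. Programming Stud.} {\bf 22} (1984), 217--230.

\bibitem{r92} S. M. Robinson, Normal maps induced by linear transformations,
{\em Math. Oper. Res.} {\bf 17} (1992), 691--714.

\bibitem{rw} R. T. Rockafellar and R. J-B. Wets, {\em Variational Analysis}, Springer,
Berlin, 1998.

\bibitem{yy} J.-C. Yao and N. D. Yen, Coderivative calculation related to a parametric
affine variational inequality. I. Basic calculations, {\em Acta Math. Vietnam.} {\bf 34}
(2009), 157--172.

\end{thebibliography}
\end{document}
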